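\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MSE}{\mathrm{MSE}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Verified Synthetic Retraining via Integration by Parts:\\ A Short Proof of Convergence with the Optimal Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model retrained on its own outputs can deteriorate, and screening those outputs with a verifier is a common remedy. Yi, Liu, Cheng and Xu (2025) showed that, in linear regression, verified retraining draws the estimate to the verifier's knowledge center. Their proof uses a contraction mapping, and rests on a uniform bound for the variance of a truncated Gaussian that they state without proof. We give a complete proof that needs neither the contraction nor the variance bound. Its one analytic step is a two-line integral inequality, which we apply to $\sinh(tz)$ and to $z\cosh(tz)$. The proof covers every verifier radius and every schedule of sample sizes, and it gives the best possible constant. We also give a short proof of their one-round error expansion, with the remainder improved from $O(n_0^{-4/3})$ to $O(n_0^{-2})$.
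\end{abstract}

\section{Introduction}

Training repeatedly on self-generated data can lead to \emph{model collapse} \citep{shumailov,gerstgrasser}. In practice such data are usually screened first, and \citet{yi} proposed a linear regression model that isolates the effect of the screening. Their main result, Theorem~4.1 of their paper, describes the long run: the mean squared distance from the estimate to the verifier's knowledge center decays geometrically, up to the sampling noise added in each round.

The theorem bounds a second moment about one known point. Its original proof goes through a stronger fact, namely that the mean update brings \emph{any two} points closer together. To establish this, one has to control the variance of a truncated Gaussian uniformly over all positions of the truncation window. This suggests a question:
\begin{quote}
\emph{Can the second moment be bounded directly, without the contraction and without any loss in the constant?}
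\end{quote}

\noindent\textbf{Our contributions.} We show that it can, using only calculus and elementary probability.
\begin{itemize}
\item \emph{What does long-term convergence require?} One integration by parts on the acceptance window. Truncation leaves a boundary term, and this term removes a fixed fraction of the error. Lemmas~\ref{lem:parts} and~\ref{lem:moments} make this precise, and Theorem~\ref{thm:long} follows by summing over coordinates and iterating.
\item \emph{Does the shorter argument give a weaker result?} No. We obtain the inequality of \citet{yi} for the same algorithm and with the constant intended in their proof. No smaller constant is possible.
\item \emph{Is the near-term result also easy to prove?} Yes. Streamlining their Taylor expansion gives a smaller remainder and removes the exceptional event (Theorem~\ref{thm:one}). The proof of Theorem~\ref{thm:long} does not use this result.
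\end{itemize}

\subsection{Related Work}

\paragraph{Retraining with verified data.}
The model, both theorems, the reduction to one dimension and the error recursion \eqref{eq:recursion} are due to \citet{yi}. What we replace is the derivation of that recursion, which is where the difficulty lies. We know of no other proof of their convergence theorem. \citet{sheen} analyze a different process, with random Gaussian covariates and a verifier centered at the true parameter. They obtain geometric decay of the initial error when the acceptance threshold is small enough relative to the generation noise.

\paragraph{Comparison with the contraction argument.}
Let $T(t)$ and $V(t)$ be the mean and variance of $\mathcal N(t,1)$ conditioned on $[-b,b]$. \citet{yi} use the identity $T'=V$, the bound
\begin{equation}\label{eq:sup}
\sup_{t\in\R}V(t)=V(0)<1,
\end{equation}
the contraction mapping theorem and the mean value theorem. The bound \eqref{eq:sup} is asserted without argument in the proof of their Theorem~A.2.\footnote{There the window is $[\alpha,\beta]$, and its half-width is printed as $|\alpha+\beta|/2$. We read this as $(\beta-\alpha)/2$.} It is true. It follows from the concavity of $T$ on $[0,\infty)$, which \citet[Lemma~2.4]{barreto} prove by a computation that they defer to an appendix. This concavity is also a one-site case of the Griffiths--Hurst--Sherman inequality in the form given by \citet{ellis}. If any constant below $1$ will do, one can instead show that $V<1$ pointwise and that $V$ vanishes at infinity, and then use compactness. Each of these completions adds a lemma to the original argument. Our proof bypasses \eqref{eq:sup}, and it never differentiates or optimizes in $t$.

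\paragraph{Integration by parts.}
Our tools are classical: Gaussian integration by parts \citep{stein} and Chebyshev's inequality for oppositely ordered functions \citep{hlp}. Testing such an identity against exponentials, in order to bound the logarithmic derivative of a moment generating function, is standard in Stein's method for concentration \citep{chatterjee,saumard}. Our first-moment bound is an instance of that idea. The inequalities in Lemma~\ref{lem:moments} are not new as statements, since they follow from \eqref{eq:sup}. Our observation is that a bound on the \emph{uncentered} second moment suffices, and that it comes from the same two-line inequality as the first-moment bound.

\section{Verified Retraining in Linear Regression: the Model and Its Coordinates}\label{sec:model}

We work in the setting of \citet{yi}. Real responses follow $y=x^\top\theta^\star+\xi$, with $\theta^\star\in\R^p$ and independent noise $\xi\sim\mathcal N(0,\sigma^2)$. The real design $X^0\in\R^{n_0\times p}$ is fixed and has rank $p$, singular values $\mu_1,\dots,\mu_p$ and orthonormal right singular vectors $v_1,\dots,v_p$. The initial estimate $\hat\theta^0$ is the least squares fit to the real data. We write $\MSE(\hat\theta)=\E\|\hat\theta-\theta^\star\|^2$.

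\paragraph{The verifier.}
The verifier has a knowledge center $\theta_c$, a radius $r\ge\|\theta^\star-\theta_c\|$ and a tolerance $\sigma_c\ge0$, with $r+\sigma_c>0$. It accepts $(x,y)$ exactly when
\[
|y-x^\top\theta_c|\le r\|x\|+\sigma_c .
\]

\paragraph{The retraining process.}
Fix positive integers $N_0,N_1,\dots$. Algorithm~3 of the appendix of \citet{yi}, titled ``Iterative Verifier-Guided Retraining in Linear Regression'', passes from $\hat\theta^k$ to $\hat\theta^{k+1}$ as follows.\footnote{Our $N_k$ is called $n_k$ in that algorithm and in their Theorem~4.1, while $N_0$ is called $n_1$ in their Theorem~3.1. We reserve $n_0$ for the real sample size.}
\begin{enumerate}
\item \textbf{Generate.} For each $j$, draw independent responses $y\sim\mathcal N(v_j^\top\hat\theta^k,\sigma^2)$ at the covariate $v_j$.
\item \textbf{Verify.} For each $j$, keep the first $N_k$ pairs $(v_j,y)$ that the verifier accepts.
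\item \textbf{Retrain.} Fit $\hat\theta^{k+1}$ to the kept pairs by least squares. Thus $v_j^\top\hat\theta^{k+1}$ is the average of the responses kept at $v_j$.
\end{enumerate}

\paragraph{Standardized coordinates.}
Put
\[
b=\frac{r+\sigma_c}{\sigma},\qquad u^k_j=\frac{v_j^\top(\hat\theta^k-\theta_c)}{\sigma},
\]
and let $Q_t$ be the law $\mathcal N(t,1)$ conditioned on $[-b,b]$. Given $\hat\theta^k$, the standardized response $(y-v_j^\top\theta_c)/\sigma$ has law $\mathcal N(u_j^k,1)$, and it is accepted exactly when it lies in $[-b,b]$. Hence
\begin{equation}\label{eq:update}
\text{given }\hat\theta^k,\quad u_j^{k+1}\text{ is the average of $N_k$ independent draws from }Q_{u_j^k}.
\end{equation}
Finally, let $\phi$ be the standard normal density, and define
\begin{equation}\label{eq:rho}
\bar\phi=\frac1b\int_0^b\phi(z)\,dz,\qquad \rho=1-\frac{\phi(b)}{\bar\phi}.
\end{equation}
Since $\phi$ is positive and strictly decreasing on $[0,b]$, we have $0<\rho<1$.

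\section{On the Error after One Round of Retraining}

A single round trades variance against the verifier's bias. To state the trade-off, let $t_j=v_j^\top(\theta^\star-\theta_c)/\sigma$. For $Y\sim Q_{t_j}$, let $m_{1,j}$, $m_{2,j}$ and $m_{3,j}$ be the mean, variance and third central moment of $Y-t_j$. These are the constants of \citet{yi}.

\begin{theorem}[{cf.\ \citealp[Theorem~3.1]{yi}}]\label{thm:one}
We have $0<m_{2,j}<1$ for all $j$, and there is a constant $C_b$, depending only on $b$, such that
\[
\left|\frac{\MSE(\hat\theta^1)}{\sigma^2}-\sum_{j=1}^p\left(\frac{m_{2,j}}{N_0}+m_{1,j}^2+\frac{m_{1,j}m_{3,j}+m_{2,j}^2}{\mu_j^2}\right)\right|
\le C_b\sum_{j=1}^p\left(\frac1{N_0\mu_j^2}+\frac1{\mu_j^4}\right).
\]
\end{theorem}

\citet{yi} assume that $\mu_j=\Omega(\sqrt{n_0})$ and $pN_0\ge n_0$. For fixed $p$, the right side is then $O(n_0^{-2})$, and the bound needs no probability qualifier. The proof, in Appendix~\ref{app:proofs}, follows their plan of expanding around the true parameter. It is shorter because all derivatives involved are bounded on the whole line, so we do not have to confine $\hat\theta^0$ to a neighborhood of $\theta^\star$.

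\section{A Boundary Term Drives Retraining to the Knowledge Center}

We now state the main theorem.

\begin{theorem}[{\citealp[Theorem~4.1]{yi}}]\label{thm:long}
Let $\rho\in(0,1)$ be given by \eqref{eq:rho}. For all positive integers $N_0,N_1,\dots$ and all $k\ge0$,
\begin{equation}\label{eq:main}
\E\|\hat\theta^k-\theta_c\|^2\le\rho^{2k}\,\E\|\hat\theta^0-\theta_c\|^2+p\sigma^2\sum_{i=0}^{k-1}\frac{\rho^{2(k-i)-1}}{N_i}.
\end{equation}
If $N_k\to\infty$, then $\E\|\hat\theta^k-\theta_c\|^2\to0$.
\end{theorem}

The full proof consists of the two lemmas of Appendix~\ref{app:toolkit} and the last proof of Appendix~\ref{app:proofs}. The idea is as follows. Without a verifier, integration by parts gives the identity $\int zg\phi=\int g'\phi$. On the acceptance window a boundary term is subtracted from the right side. For our test functions this term is at least the fraction $1-\rho$ of that side. It follows that a draw $Y$ from $Q_t$ satisfies
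\[
|\E Y|\le\rho|t|,\qquad \E Y^2\le\rho^2t^2+\rho .
\]
In other words, its first two moments are no larger in magnitude than those of $\mathcal N(\rho t,\rho)$. The second moment of a sample average is a convex combination of $(\E Y)^2$ and $\E Y^2$, so these two bounds are all that we need. The right side of \eqref{eq:main} is the exact error of the process in which $Q_t$ is replaced by $\mathcal N(\rho t,\rho)$.

\paragraph{The constant is optimal.}
Integration by parts gives $\int_0^bz^2\phi=b\bar\phi-b\phi(b)$. So $\rho$ is the variance of $Q_0$, which is the constant $V(0)$ in \eqref{eq:sup}. Now take $\theta^\star=\theta_c$ and let every $\mu_j$ tend to infinity with $N_0$ fixed. Then $\E\|\hat\theta^0-\theta_c\|^2\to0$, while Theorem~\ref{thm:one} gives $\E\|\hat\theta^1-\theta_c\|^2\to p\sigma^2\rho/N_0$. Hence \eqref{eq:main} fails at $k=1$ for any smaller constant that depends only on $b$.

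\section{Discussion}

Convergence to the knowledge center follows from two moment bounds for a single accepted sample, and both come from one boundary term. The argument does not need the sample sizes to be monotone. It uses nothing about $\hat\theta^0$ beyond a finite second moment.

The proof does rely on the structure of the model: Gaussian noise, an orthonormal synthetic design and a bounded acceptance window. It does not show that the mean update is a global contraction, because the theorem does not require this. Nor does it treat half-infinite windows, which \citet{yi} discuss in their appendix but which occur in neither of their two main theorems. It would be interesting to find an equally short argument for random covariates, where verification also changes the distribution of the design \citep{sheen}.

\appendix
\section*{Appendix}
Appendix~\ref{app:toolkit} proves the two scalar lemmas. Appendix~\ref{app:proofs} proves the theorems.

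\section{Two One-Dimensional Lemmas}\label{app:toolkit}

Here all integrals are with respect to $z\in[0,b]$, and $\bar\phi$ and $\rho$ are as in \eqref{eq:rho}.

\begin{lemma}\label{lem:parts}
Let $g\in C^1[0,b]$, with $g(0)=0$ and $g'$ nondecreasing. Then
\[
\int zg\phi\le\rho\int g'\phi .
\]
\end{lemma}

\begin{proof}
Since $\phi$ decreases, $(g'(z)-g'(w))(\phi(z)-\phi(w))\le0$ on $[0,b]^2$. Integrating over this square gives Chebyshev's inequality $\int g'\phi\le g(b)\bar\phi$. As $z\phi=-\phi'$, integration by parts now yields
\[
\int zg\phi=\int g'\phi-g(b)\phi(b)\le\Bigl(1-\frac{\phi(b)}{\bar\phi}\Bigr)\int g'\phi .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:moments}
If $t\in\R$ and $Y\sim Q_t$, then $|\E Y|\le\rho|t|$ and $\E Y^2\le\rho^2t^2+\rho$.
\end{lemma}

\begin{proof}
Since $-Y\sim Q_{-t}$, we may assume $t\ge0$. The density of $Y$ on $[-b,b]$ is proportional to $e^{tz}\phi(z)$. Pairing $z$ with $-z$ gives $\E Y=B/A$ and $\E Y^2=C/A$, where
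\[
A=\int\cosh(tz)\,\phi,\qquad B=\int z\sinh(tz)\,\phi,\qquad C=\int z^2\cosh(tz)\,\phi .
\]
The functions $\sinh(tz)$ and $z\cosh(tz)$ vanish at $0$. Their derivatives, $t\cosh(tz)$ and $\cosh(tz)+tz\sinh(tz)$, are nondecreasing on $[0,b]$. Applying Lemma~\ref{lem:parts} to each function gives
\[
0\le B\le\rho tA,\qquad C\le\rho(A+tB)\le(\rho+\rho^2t^2)A .\qedhere
\]
\end{proof}

\section{Proofs of the Theorems}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $\Lambda(t)=\log\int_{-b}^be^{tz}\phi(z)\,dz$. The cumulant generating function of $Q_t$ is $s\mapsto\Lambda(t+s)-\Lambda(t)$, so $\Lambda^{(\ell)}(t)$ is the $\ell$-th cumulant of $Q_t$ for $\ell\ge1$. Cumulants are polynomials in the moments, and $Q_t$ is supported on $[-b,b]$. Therefore $\Lambda',\dots,\Lambda^{(5)}$ are bounded on $\R$ by a constant depending only on $b$.

Fix $j$ and put $F(t)=(\Lambda'(t)-t_j)^2$. Since $|t_j|\le r/\sigma\le b$, the derivative $F^{(4)}$ is also bounded in terms of $b$. By \eqref{eq:update},
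\[
\E(u_j^1-t_j)^2=\E F(u_j^0)+\frac{\E\Lambda''(u_j^0)}{N_0}.
\]
Because $\hat\theta^0\sim\mathcal N(\theta^\star,\sigma^2({X^0}^\top X^0)^{-1})$, we have $u_j^0-t_j\sim\mathcal N(0,\mu_j^{-2})$. The odd moments of this variable vanish, so Taylor's theorem at $t_j$ gives
\[
\E F(u_j^0)=F(t_j)+\frac{F''(t_j)}{2\mu_j^2}+O(\mu_j^{-4}),\qquad
\E\Lambda''(u_j^0)=m_{2,j}+O(\mu_j^{-2}),
\]
with implied constants depending only on $b$. Here $F(t_j)=m_{1,j}^2$ and $F''(t_j)/2=m_{2,j}^2+m_{1,j}m_{3,j}$. Summing over $j$ proves the expansion, since $\MSE(\hat\theta^1)=\sigma^2\sum_j\E(u_j^1-t_j)^2$.

It remains to check the range of $m_{2,j}$. Let $f$ be the density of $Q_{t_j}$ on $[-b,b]$ and let $m\in(-b,b)$ be its mean. Since $f'(z)=-(z-t_j)f(z)$,
\[
0<m_{2,j}=\int_{-b}^b(z-m)(z-t_j)f(z)\,dz=1-(b-m)f(b)-(b+m)f(-b)<1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Let $\bar Y$ be the average of $N$ independent copies of $Y\sim Q_t$. By Lemma~\ref{lem:moments},
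\[
\E\bar Y^2=\Bigl(1-\frac1N\Bigr)(\E Y)^2+\frac1N\,\E Y^2\le\rho^2t^2+\frac\rho N .
\]
Write $D_k=\E\|\hat\theta^k-\theta_c\|^2=\sigma^2\sum_j\E(u_j^k)^2$. By \eqref{eq:update}, the last display applies to $u_j^{k+1}$ given $\hat\theta^k$, with $t=u_j^k$ and $N=N_k$. Taking expectations and summing over $j$ gives
\begin{equation}\label{eq:recursion}
D_{k+1}\le\rho^2D_k+\frac{p\sigma^2\rho}{N_k},
\end{equation}
and \eqref{eq:main} follows by induction on $k$. By \eqref{eq:main}, $L=\limsup_kD_k$ is finite. If $N_k\to\infty$, then \eqref{eq:recursion} gives $L\le\rho^2L$, so $L=0$.
\end{proof}

\end{document}
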